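# Tradable Itô Signatures and Products of Increments: A Short Proof of Approximate Hedging

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Wang and Zhang (2026) show that self-financing portfolios built from the discretized Itô signature can hedge a path-dependent payoff with arbitrarily small mean-square error. We give a short proof that uses no stochastic calculus. On a grid with $n$ periods, each signature component of order $n$ is a single product of increments. Products of the form $\prod_j(1+ih_j\cdot\Delta_jX)$ are therefore signature portfolios, and they converge to multiples of the Fourier exponentials of the price path, which span all payoffs. The proof covers every payoff in $L^p$, $1\le p<\infty$. It also removes the compact-support hypothesis of the original theorem, which the model cannot satisfy. A brief supplement, based on Itô's formula, shows that the order and the coefficients can be chosen independently of the grid.

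**Keywords:** Approximate hedging, Itô signature, Iterated sums, Stochastic exponential.

**JEL Classification:** G11; G13; C65

## 1 Introduction

**Hedging with Signatures.** Signature methods replace a nonlinear payoff by a linear combination of iterated integrals of the price path (Lyons et al., 2020). Guo, Wang and Zhang (2026), henceforth GWZ, observe that the left-point discretizations of these integrals are trading gains, so that an approximation of the payoff is already a hedge. Their main approximation result, Theorem 5, states that under constant diffusion the resulting hedging error can be made arbitrarily small in $L^2$.

**The Continuous-Time Detour.** That theorem concerns finite sums, but its proof passes through continuous time. GWZ invoke the universality theorem for the Stratonovich signature and convert Stratonovich components into Itô components. They then return to the grid through a convergence theorem that rests on three further lemmas. The universality theorem applies on compact sets, so the law of the path is assumed to have compact support.

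**Our Work.** We stay on the grid. With $n$ trading periods there is only one way to choose $n$ increasing indices, so a component of order $n$ has only one term. This lets us prescribe a different affine factor in each period. Taking the factor $1+ih(t_j)\cdot\Delta_jX$ and expanding $\log(1+ix)$ to second order produces the Fourier exponentials of the path. Uniqueness of the Fourier transform finishes the proof.

**Main Results.** The paper contains three results.

1. Tradability of the discretized signature, and the product identity just described, both follow from one formula (Theorem 1).
2. Every $L^p$ payoff can be hedged within $\varepsilon$ on every sufficiently fine grid (Theorem 2). This contains Theorem 5 of GWZ. It needs no compact support, no continuity of the payoff and no Lipschitz condition on the drift.
3. One order and one coefficient vector work for all sufficiently fine grids (Theorem 3). Theorem 5 of GWZ does not assert this uniformity, but its proof provides it and their Theorem 7 uses it, so we prove it too.

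We use no result of GWZ, no universality theorem for signatures, and no chaos or martingale representation theorem.

**Related Literature.** Universality in $L^p$ without compactness is known for geometric signatures. Ceylan and Prömel (2025) derive it from a weighted Stone–Weierstrass theorem, and Ceylan and Prömel (2026) treat piecewise linear interpolations. Chevyrev et al. (2026, Theorem 2.4) use unitary representations. Their Proposition 4.10, the closest short argument we know, treats time-augmented Brownian motion in $L^2$ by Wiener chaos. Ceylan et al. (2026) obtain universality for Itô signatures extended by quadratic variation. Our statement concerns instead the left-point sums of a diffusion with drift. These belong to the iterated-sums signature of Diehl et al. (2020).

The analytic ideas below are classical. The product $\prod_j(1+i\xi_j)$ and its expansion are the device of McLeish (1974) for the martingale central limit theorem. Its limit is the stochastic exponential of Doléans-Dade (1970). Approximation by products over disjoint time intervals goes back to Itô (1951). The Fourier argument is the usual first step toward the Itô representation theorem (Øksendal, 2003, Section 4.3). Our contribution is to recognize these products as signature portfolios, which removes the passage through continuous time.

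The proof of Theorem 3 is closer to earlier work. It combines a terminating Itô–Taylor expansion with a standard Euler-scheme estimate (Kloeden and Platen, 1992), and it expands Fourier-type functions in series, as Chevyrev et al. (2026) do.

**Outline.** Section 2 treats the algebra on a fixed grid, Section 3 states the approximation results, and Section 4 concludes. Appendix A compares the available arguments, and Appendix B contains the proofs.

## 2 Itô-Signature Portfolios on a Fixed Grid

### 2.1 The Discretized Signature

Let $X$ be a continuous adapted $\mathbb R^d$-valued process on a filtered probability space satisfying the usual conditions, and put $\tilde X_t=(X_t,t)$. For a deterministic partition $\pi=\{0=t_0<\dots<t_n=T\}$ with mesh $\|\pi\|$, write $\Delta_jY=Y_{t_{j+1}}-Y_{t_j}$ and $\Delta_jt=t_{j+1}-t_j$. Multi-indices $\Gamma=(a_1,\dots,a_m)$ have entries in $\{1,\dots,d+1\}$ and length $|\Gamma|=m$. The letter $i$ denotes the imaginary unit, and $z\cdot w=\sum_a z^aw^a$.

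**Definition 1 (Discretized Itô signature).** Set $S^{\emptyset,\pi}_{t_k}=1$ and $S^{(\Gamma,a),\pi}_{t_k}=\sum_{j<k}S^{\Gamma,\pi}_{t_j}\Delta_j\tilde X^a$. Equivalently,

$$
S^{\Gamma,\pi}_{t_k}=\sum_{0\le j_1<\dots<j_m<k}\Delta_{j_1}\tilde X^{a_1}\cdots\Delta_{j_m}\tilde X^{a_m}.\tag{1}
$$

A *signature portfolio* of order $m$ is a random variable

$$
H^{(m,\pi)}(\beta)=\sum_{|\Gamma|\le m}\beta_\Gamma S^{\Gamma,\pi}_T
$$

with real deterministic coefficients $\beta_\Gamma$.

### 2.2 Tradability and the Product Identity

**Theorem 1 (Signature components as gains and as products).**

(a) *If $\Gamma$ has no entry in $\{1,\dots,d\}$, then $S^{\Gamma,\pi}_{t_k}$ is deterministic. Otherwise, let $a_r$ be its last such entry. Then $S^{\Gamma,\pi}_{t_k}=\sum_{j<k}\theta_j\Delta_jX^{a_r}$, with the $\mathcal F_{t_j}$-measurable positions*

$$
\theta_j=S^{(a_1,\dots,a_{r-1}),\pi}_{t_j}\sum_{j<j_{r+1}<\dots<j_m<k}\Delta_{j_{r+1}}t\cdots\Delta_{j_m}t .
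$$

*The last sum equals $1$ when $r=m$.*

(b) *For any deterministic $z_0,\dots,z_{n-1}\in\mathbb C^d$, put $\gamma_j=(z_j,1/\Delta_jt)\in\mathbb C^{d+1}$. Then*

$$
\prod_{j=0}^{n-1}(1+z_j\cdot\Delta_jX)=\sum_{|\Gamma|=n}\gamma_0^{a_1}\cdots\gamma_{n-1}^{a_n}\,S^{\Gamma,\pi}_T .\tag{2}
$$

Part (a) is Theorem 1 of GWZ, with the positions written out. Part (b) shows that the real part of any complex linear combination of such products is a signature portfolio.

## 3 Analysis of the Hedging Error

### 3.1 Price Dynamics

Let $W$ be a $d$-dimensional Brownian motion for the given filtration, and let $\sigma$ be a constant $d\times d$ matrix. Suppose that

$$
X_t=x_0+\int_0^tb(X_s,s)\,ds+\sigma W_t,\qquad x_0\in\mathbb R^d.\tag{3}
$$

**Assumption 1 (Linear growth).** The function $b$ is Borel, and $|b(x,t)|\le K(1+|x|)$ for some $K>0$.

This includes the constant-diffusion benchmark of GWZ, whose standing assumptions also require $b$ to be Lipschitz in $x$.

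Let $\mathcal G$ be the completed $\sigma$-field generated by $X$. As in GWZ, for $q>0$ we let $\mathcal H^q(X)$ be the set of pairs $(p_0,\theta)$, with $p_0\in\mathbb R$ and $\theta$ predictable and $X$-integrable, whose terminal wealth $p_0+\int_0^T\theta\cdot dX$ lies in $L^q$.

### 3.2 $\varepsilon$-Hedging of Integrable Payoffs

**Theorem 2 (Approximate hedging).** *Let Assumption 1 hold, and let $1\le p<\infty$, $F\in L^p(\mathcal G)$ and $\varepsilon>0$. There is $\delta>0$ such that every partition $\pi$ with $\|\pi\|<\delta$ admits an order $m\ge1$ and coefficients $\beta$ with*

$$
\mathbb E\,\bigl|F-H^{(m,\pi)}(\beta)\bigr|^p<\varepsilon.\tag{4}
$$

*Moreover, $H^{(m,\pi)}(\beta)$ is the terminal wealth of a self-financing strategy that trades only on $\pi$ and belongs to $\mathcal H^q(X)$ for every $q>0$.*

Theorem 5 of GWZ is the following special case. The exponent is $p=2$, and $\pi$ is taken from a given sequence of partitions with vanishing mesh. The payoff is $F=f(\tilde X)$, where $f$ is continuous on a compact set $\tilde{\mathcal K}\subset C([0,T],\mathbb R^{d+1})$ with $\mathbb P(\tilde X\in\tilde{\mathcal K})=1$. Such an $F$ is bounded, so Theorem 2 applies.

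**Remark 1 (The compact-support hypothesis).** If $\mathbb P(\tilde X\in\tilde{\mathcal K})=1$, then $\sup_t|X_t|$ is almost surely bounded by a constant. By (3) and Assumption 1, so is the Gaussian vector $\sigma W_T$, which forces $\sigma=0$. The hypothesis therefore never holds in the benchmark, and it must be dropped for the theorem to have content. Our proofs do not use this observation. Theorem 2 applies, for instance, to European, arithmetic Asian and lookback options.

The proof takes $m$ equal to the number of trading periods. Although the signature then has many components, the hedge is easy to write down.

**Example 1.** Let $d=1$, $\sigma=1$ and $F=\cos(X_T-x_0)$. Put $P_k=\prod_{j<k}(1+i\Delta_jX)$. The portfolio constructed in the proof is $e^{-T/2}\operatorname{Re}P_n$. Since $P_{k+1}-P_k=iP_k\Delta_kX$, it starts with cash $e^{-T/2}$ and holds $-e^{-T/2}\operatorname{Im}P_k$ shares over $(t_k,t_{k+1}]$. The drift does not enter this rule.

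### 3.3 Grid-Independent Coefficients

**Theorem 3 (One coefficient vector for all fine grids).** *In Theorem 2, the order $m$ and the coefficients $\beta$ can be chosen independently of $\pi$.*

For $F\in L^2(\mathcal G)$, the oracle error $\inf_\beta\mathbb E|F-H^{(m,\pi)}(\beta)|^2$ is nonincreasing in $m$. Theorem 3 therefore gives

$$
\lim_{m\to\infty}\ \limsup_{\|\pi\|\to0}\ \inf_\beta\ \mathbb E\bigl|F-H^{(m,\pi)}(\beta)\bigr|^2=0 .
$$

This is the limit asserted in Theorem 7 of GWZ, now without compact support.

## 4 Conclusion

Approximate hedging by discretized Itô signatures follows from three facts. Top-order components are products of increments, suitable products converge to Fourier exponentials, and these exponentials span $L^p$. Constant diffusion makes the quadratic variation deterministic, so that its contribution can be divided out. State-dependent volatility, and the regression bounds of GWZ, lie outside the scope of this paper.

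## References

- Ceylan, M., Kwossek, A. P., and Prömel, D. J. (2026). Universal approximation with signatures of non-geometric rough paths. arXiv:2602.05898.
- Ceylan, M. and Prömel, D. J. (2025). Global universal approximation with Brownian signatures. arXiv:2512.16396.
- Ceylan, M. and Prömel, D. J. (2026). Global universality via discrete-time signatures. arXiv:2603.09773.
- Chevyrev, I., Ferrucci, E., Lee, D., Lyons, T., Oberhauser, H., and Tapia, N. (2026). Orthogonal polynomials on path-space. arXiv:2602.18808.
- Diehl, J., Ebrahimi-Fard, K., and Tapia, N. (2020). Time-warping invariants of multidimensional time series. *Acta Applicandae Mathematicae*, 170:265–290.
- Doléans-Dade, C. (1970). Quelques applications de la formule de changement de variables pour les semimartingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 16:181–194.
- Guo, X., Wang, B., and Zhang, R. (2026). Tradable Itô signatures: A model-free, interpretable framework for dynamic hedging. arXiv:2608.18120.
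- Itô, K. (1951). Multiple Wiener integral. *Journal of the Mathematical Society of Japan*, 3:157–169.
- Kloeden, P. E. and Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.
- Lyons, T., Nejad, S., and Perez Arribas, I. (2020). Non-parametric pricing and hedging of exotic derivatives. *Applied Mathematical Finance*, 27:457–494.
- McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, 2:620–628.
- Øksendal, B. (2003). *Stochastic Differential Equations*, 6th edition. Springer.

## Appendix A. Comparison with Existing Arguments

The table lists the main inputs of each argument. The three middle rows would need further work to reach tradable sums of a diffusion with drift.

| Result | Approximating objects | Main inputs |
|---|---|---|
| GWZ, Theorem 5 | Tradable sums | Stratonovich universality, Itô–Stratonovich conversion, convergence theorem with three lemmas |
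| Ceylan and Prömel (2025, 2026) | Geometric signatures | Weighted Stone–Weierstrass theorem, exponential moments of path norms |
| Chevyrev et al. (2026), Theorem 2.4 | Geometric signatures | Separation by unitary representations, expected-signature bounds |
| Chevyrev et al. (2026), Proposition 4.10 | Brownian signature, $p=2$ | Wiener chaos expansion |
| Theorem 2 above | Tradable sums | Identity (2), expansion of $\log(1+ix)$, Fourier uniqueness |

## Appendix B. Lemmas and Proofs

Theorem 2 uses only Theorem 1 and Lemmas B.1 and B.2. The supplement in Appendix B.3 is needed only for Theorem 3.

### B.1 Lemmas

Put $B=K(1+\sup_{t\le T}|X_t|)$, so that $|b(X_t,t)|\le B$. Gronwall's inequality applied to (3) gives

$$
B\le Ke^{KT}\Bigl(1+|x_0|+\sup_{t\le T}|\sigma W_t|\Bigr).
$$

The last supremum has Gaussian tails by the reflection principle. Hence

$$
\mathbb E\,e^{\lambda B}<\infty\qquad\text{for every }\lambda>0.\tag{B.1}
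$$

Let $\mathcal M$ be the set of finite sums

$$
M=\sum_l u_l\cdot(X_{s_l}-x_0),\qquad u_l\in\mathbb R^d,\quad s_l\in[0,T].
$$

To such a sum we attach the step function $h=\sum_lu_l\mathbf 1_{[0,s_l)}$ and the number $v=\int_0^T|\sigma^\top h(t)|^2dt$.

**Lemma B.1 (Fourier exponentials span).** *For $1\le p<\infty$, the variables $\cos M$ and $\sin M$, $M\in\mathcal M$, span a dense subspace of $L^p(\mathcal G)$.*

*Proof.* Otherwise, the Hahn–Banach theorem gives a nonzero $G$ in the dual space $L^{p'}(\mathcal G)\subset L^1$ with $\mathbb E[Ge^{iM}]=0$ for all $M\in\mathcal M$. Fix the times $s_l$. The finite signed measure

$$
A\mapsto\mathbb E\bigl[G\,\mathbf 1\{(X_{s_l}-x_0)_l\in A\}\bigr]
$$

has zero Fourier transform, so it vanishes. Thus $G$ integrates to zero over every cylinder event. These events are stable under intersection and generate $\mathcal G$ up to null sets. Hence $G=0$, a contradiction. ∎

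**Lemma B.2 (Limit of the products).** *For $M\in\mathcal M$ and $1\le p<\infty$,*

$$
P^\pi:=\prod_{j=0}^{n-1}\bigl(1+ih(t_j)\cdot\Delta_jX\bigr)\longrightarrow e^{iM+v/2}\quad\text{in }L^p\text{ as }\|\pi\|\to0 .
$$

*Proof.* Let $\kappa$ bound both $|h|$ and $|\sigma^\top h|^2$. Write

$$
\xi_j:=h(t_j)\cdot\Delta_jX=\eta_j+\alpha_j,\qquad \eta_j=h(t_j)\cdot\sigma\Delta_jW .
$$

The $\eta_j$ are independent centered Gaussian variables with variances $v_j=|\sigma^\top h(t_j)|^2\Delta_jt\le\kappa\Delta_jt$. The drift terms satisfy $|\alpha_j|\le\kappa B\Delta_jt$.

**Step 1: convergence in probability.** Let $s_l'$ be the first grid point at or after $s_l$. By continuity of the paths,

$$
\max_j|\xi_j|\to0,\qquad \sum_j\xi_j=\sum_lu_l\cdot(X_{s_l'}-x_0)\to M .
$$

The sum $\sum_j\eta_j^2$ has mean $\sum_jv_j\to v$ and variance $2\sum_jv_j^2\le2\kappa^2T\|\pi\|$. Also $\sum_j\alpha_j^2\le\kappa^2B^2T\|\pi\|$. The triangle inequality in $\mathbb R^n$ then gives $\sum_j\xi_j^2\to v$ in probability.

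For $|x|\le\frac12$ we have $\log(1+ix)=ix+\frac12x^2+O(|x|^3)$. Therefore, once $\max_j|\xi_j|\le\frac12$,

$$
P^\pi=\exp\Bigl(i\sum_j\xi_j+\tfrac12\sum_j\xi_j^2+O\bigl(\max_j|\xi_j|\sum_j\xi_j^2\bigr)\Bigr),
$$

and this tends to $e^{iM+v/2}$ in probability.

**Step 2: a moment bound.** Since $|1+i\eta_j|\ge1$,

$$
|1+i\xi_j|\le|1+i\eta_j|\,(1+|\alpha_j|)\le e^{\eta_j^2/2+|\alpha_j|}.
$$

If $8p\kappa\|\pi\|\le1$, then $\mathbb E\,e^{2p\eta_j^2}=(1-4pv_j)^{-1/2}\le e^{4pv_j}$. The Cauchy–Schwarz inequality and independence give

$$
\bigl(\mathbb E|P^\pi|^{2p}\bigr)^2\le\mathbb E\,e^{4p\kappa TB}\prod_j\mathbb E\,e^{2p\eta_j^2}\le e^{4p\kappa T}\,\mathbb E\,e^{4p\kappa TB},
$$

which is finite by (B.1). Convergence in probability together with boundedness in $L^{2p}$ implies convergence in $L^p$. ∎

### B.2 Proofs

*Proof of Theorem 1.* For (a), group the terms of (1) by the value $j=j_r$. The factors before position $r$ sum to $S^{(a_1,\dots,a_{r-1}),\pi}_{t_j}$, and those after it are time increments. If there is no such position, all factors are time increments.

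For (b), take $m=k=n$ in (1). The only admissible indices are $0,1,\dots,n-1$, so

$$
S^{\Gamma,\pi}_T=\Delta_0\tilde X^{a_1}\cdots\Delta_{n-1}\tilde X^{a_n}.
$$

Now write $1+z_j\cdot\Delta_jX=\gamma_j\cdot\Delta_j\tilde X$ and expand the product. ∎

*Proof of Theorem 2.* By Lemma B.1, there are finitely many $c_\nu\in\mathbb C$ and $M_\nu\in\mathcal M$ such that $F'=\operatorname{Re}\sum_\nu c_\nu e^{iM_\nu}$ satisfies $\|F-F'\|_p<\varepsilon^{1/p}$. Let $v_\nu$ and $P^\pi_\nu$ be the number and the product attached to $M_\nu$, and set

$$
H^\pi=\operatorname{Re}\sum_\nu c_\nu e^{-v_\nu/2}P^\pi_\nu .
$$

By Theorem 1(b), $H^\pi$ is a signature portfolio of order $n$. By Lemma B.2, $H^\pi\to F'$ in $L^p$ as $\|\pi\|\to0$. This proves (4) for all sufficiently fine $\pi$.

By Theorem 1(a) and linearity, every signature portfolio equals $p_0+\sum_j\theta_j\cdot\Delta_jX$, with $p_0$ deterministic and $\theta_j$ $\mathcal F_{t_j}$-measurable. It is thus the terminal wealth of the simple predictable strategy $\sum_j\theta_j\mathbf 1_{(t_j,t_{j+1}]}$, financed through the cash account. It is also a polynomial in $X_{t_0},\dots,X_{t_n}$, so by (B.1) it lies in every $L^q$. ∎

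### B.3 Supplement: Grid-Independent Coefficients

Define the continuous Itô signature by $S^\emptyset=1$ and $S^{(\Gamma,a)}_t=\int_0^tS^\Gamma_u\,d\tilde X^a_u$. Let $\mathcal V$ be the real linear span of these processes. Write $\underline t$ for the last grid point at or before $t$.

**Lemma B.3 (Discretization).** *For every $\Gamma$ and $r\ge2$, there is a constant $C$, independent of $t$ and $\pi$, such that*

$$
\|S^\Gamma_t\|_r\le C,\qquad \|S^\Gamma_t-S^{\Gamma,\pi}_{\underline t}\|_r\le C\|\pi\|^{1/2}.
$$

*Proof.* For progressively measurable $Z$ with $\sup_u\|Z_u\|_{2r}<\infty$,

$$
\Bigl\|\int_s^tZ\,d\tilde X^a\Bigr\|_r\le C_r(t-s)^{1/2}\sup_u\|Z_u\|_{2r}.\tag{B.2}
$$

Indeed, the $du$-part is at most $(t-s)\|1+B\|_{2r}\sup_u\|Z_u\|_{2r}$, by the Minkowski and Hölder inequalities. For each Brownian component, the Burkholder–Davis–Gundy inequality bounds $\|\int_s^tZ\,dW^l\|_r$ by a constant times $\|\int_s^tZ^2du\|_{r/2}^{1/2}$. This is at most $(t-s)^{1/2}\sup_u\|Z_u\|_r$.

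Now induct on $|\Gamma|$, for all $r$ at once. The empty multi-index is trivial. In the induction step, the first bound is immediate from (B.2). The second follows by applying (B.2) to both terms of

$$
S^{(\Gamma,a)}_t-S^{(\Gamma,a),\pi}_{\underline t}=\int_0^{\underline t}\bigl(S^\Gamma_u-S^{\Gamma,\pi}_{\underline u}\bigr)\,d\tilde X^a_u+\int_{\underline t}^tS^\Gamma_u\,d\tilde X^a_u .\qquad∎
$$

*Proof of Theorem 3.* Let $\mathcal C$ be the closure in $L^p$ of $\{Z_T:Z\in\mathcal V\}$.

**Step 1: powers.** Let $g:[0,T]\to\mathbb R^d$ be a polynomial, and put $N_t=\int_0^tg\cdot dX$. For integers $k,l\ge0$, Itô's formula gives

$$
d(t^lN^k)=l\,t^{l-1}N^k\,dt+k\,t^lN^{k-1}g\cdot dX+\tbinom k2\,t^lN^{k-2}|\sigma^\top g|^2\,dt,
$$

where terms with zero coefficient are omitted. The space $\mathcal V$ contains the constants and is stable under integration against each $\tilde X^a$. Since $g$ and $|\sigma^\top g|^2$ are polynomials in $t$, induction on $k$, and for fixed $k$ on $l$, shows that $t^lN^k\in\mathcal V$. In particular, $N_T^k\in\mathcal C$.

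**Step 2: exponentials.** The variable $N_T$ differs from a Gaussian variable by at most $TB\max|g|$. Hence $e^{|N_T|}\in L^p$ by (B.1). Dominated convergence of the Taylor series gives $\cos N_T,\sin N_T\in\mathcal C$.

Any $M\in\mathcal M$ equals $\int_0^Th\cdot dX$ for its step function $h$. The Itô isometry and the Cauchy–Schwarz inequality give

$$
\|N_T-M\|_2\le\bigl(\|\sigma\|+\sqrt T\,\|B\|_2\bigr)\,\|g-h\|_{L^2(0,T)}.
$$

Polynomials are dense in $L^2(0,T)$, and sine and cosine are bounded and continuous. So $\cos M,\sin M\in\mathcal C$, and Lemma B.1 yields $F\in\mathcal C$.

**Step 3: return to the grid.** Choose $m\ge1$ and $\beta$ with $\|F-\sum_{|\Gamma|\le m}\beta_\Gamma S^\Gamma_T\|_p<\varepsilon^{1/p}$. By Lemma B.3, $H^{(m,\pi)}(\beta)$ converges to this sum in $L^p$ as $\|\pi\|\to0$. Hence (4) holds with the same $m$ and $\beta$ on all sufficiently fine partitions. The trading statement was proved above for every signature portfolio. ∎
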